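# Wireless Control over Arbitrarily Non-Stationary Channels with Few or No Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear control loops that share a fading channel whose distribution is unknown and may change arbitrarily in every time slot. The target is the cost of the resource allocation that is optimal for the current distribution. Learning methods that track this allocation need the channel to vary slowly. We show that slow variation is unnecessary. With $N$ channel samples per slot, counting the actual channel state, a max-weight policy attains the target up to a factor $1+O(\log(2dN)/N)$ in cost and packet success rate, where $d$ is the largest plant order. The factor does not depend on the number of plants, their eigenvalues, the interference model, or the rate of variation. The bound applies to the actual quadratic cost over every horizon. For scalar plants the factor is at most $2N/(2N-1)$. Lower bounds show that the loss has optimal order when $d=1$ or $d>N^3$, and is within a factor $O(\log N)$ of optimal otherwise. For $m$ contention-free links with i.i.d. fading, the results hold with $N=m$ and no extra samples.

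## I. Introduction

A controller that closes its loop over a wireless link depends on a channel that it can measure but seldom model. Mobility and interference change the fading statistics without warning, and an unstable plant amplifies every period in which it is poorly served. The design question is how much control performance is lost by not knowing these statistics.

When the channel distribution is known, the theory is well developed. It gives critical loss rates and optimal controllers [2], [3], and it gives power allocation and scheduling policies that adapt to the fading state [4], [5]. Unknown but stationary channels have been treated through sample complexity [6] and bandit algorithms [7].

Eisen, Gatsis, Pappas and Ribeiro [1] posed the non-stationary problem. They freeze the current distribution, form the steady-state allocation problem, and track its dual solution by Newton steps on a window of samples. Their analysis needs slow variation and a self-concordant dual. It bounds the frozen objective rather than the cost the plants incur, and it leaves shared channels open. Limits on variation are also standard in non-stationary optimization [8], and regret under non-stationary channels has recently been studied for age of information [9].

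Three lines of work allow arbitrary variation. Universal scheduling [10] treats queues and time-average utilities, with additive errors that grow with the size of the network. Adversarial age-of-information scheduling [11], [12] gives competitive ratios for costs linear in the age. Single-sample resource allocation [13]–[15] treats budget constraints, using samples of the whole horizon given in advance. None of these results covers a cost that grows exponentially between deliveries.

In this paper we allow an arbitrary sequence of distributions and an arbitrary shared channel (Section II). We compare the actual cost of a policy with the frozen optimum, after dividing the success probabilities of the latter by $s$ and multiplying its control cost by $s$. Let $s^*(N,d)$ be the best factor attainable with $N$ samples per slot for all systems of plants of order at most $d$. Our main result is
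$$1+\frac{c}{N}\;\le\; s^*(N,d)\;\le\; 1+\frac{49\log(8dN)}{N},$$
where $c>0$ is an absolute constant. The lower bound improves to $1+c\log(2d)/N$ when $d>N^3$. Thus $O(\epsilon^{-1}\log(2d/\epsilon))$ samples per slot give a factor $1+\epsilon$ for any number of plants. This can be far too few to estimate the success rates, which are of order $1/m$ when $m$ plants take turns on one channel.

We first hide the actual channel state among the samples, which makes the true cost equal to a sampled cost (Section III). We then give the policies and solve the scalar case (Section IV). The main technical step constructs dual weights for plants of any order (Section V-A). Power budgets and lower bounds follow (Sections V-B and V-C), and Section VI covers implementation.

Several tools are borrowed. Exchanging a sample with a real input is standard in single-sample allocation [15], [16]. Max-weight rules and virtual queues come from [17], [18], and quadratic potentials for age appear in [19]. Lemma 3 modifies the running-average gradient scheduler analyzed in [20], replacing its additive error by a multiplicative one. Lemma 4 is an elementary inequality of Turán type.

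## II. Wireless Control Problem

Consider $m$ plants with states $x^i_t$ of dimension at most $d$, and let $x_1^i=0$. Put $\gamma_t^i=1$ if the packet of plant $i$ is delivered in slot $t$, and $\gamma_t^i=0$ otherwise. The dynamics are
$$x^i_{t+1}=\begin{cases}\vartheta_iA^ix^i_t+w^i_t,&\gamma^i_t=1,\\ A^ix^i_t+w^i_t,&\gamma^i_t=0,\end{cases}\tag{1}$$
where $A^i$ is any real square matrix and $\vartheta_i\in[-1,1]$. The disturbances have mean zero and covariance $W^i$. They are independent over time and independent of the communication system.

The channel state $h_t$ is drawn independently in each slot from a distribution $\mathcal H_t$. The sequence $\mathcal H_1,\mathcal H_2,\dots$ is fixed but arbitrary. Before acting, the scheduler sees $h_t$ and $N-1$ further independent samples from $\mathcal H_t$. The case $N=1$ has no extra samples.

The scheduler then picks an action $a_t$ from a compact metric space $\mathcal A$ and spends power $p(a_t)\in[0,\bar p]$. Given the past, packet $i$ is delivered with probability $q^i(h_t,a_t)$. These functions are continuous in $a$ and measurable in $h$, so the minimizers below can be chosen measurably. An action may specify powers, a schedule, or both, and links may interfere.

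A policy knows the plants and the functions $q^i$ and $p$. It may use all samples so far, past packet outcomes, and private randomness. It does not see the distributions or the plant states. For weights $Q^i\succeq0$ and a power price $\lambda\ge0$, its cost in slot $t$ is
$$C_t=\sum_{i=1}^m\mathbb E\|x_t^i\|^2_{Q^i}+\lambda\,\mathbb E\,p(a_t).$$

**Example 1.** For $d=1$, (1) is the switched system of [1], with open-loop gain $A^i$ and closed-loop gain $A_c^i=\vartheta_iA^i$. For $\vartheta_i=0$, it is the prediction error of a general linear plant whose state is sent over the link [6]. Up to a constant, the LQG cost of the certainty-equivalent controller is a quadratic form in this error [3], [4].

### A. The frozen problem in a single slot

We drop the index $i$ when discussing one plant. Let $b=1-\vartheta^2$ and $c_k=\|Q^{1/2}A^kW^{1/2}\|_F^2$. Unrolling (1) shows that, under every policy,
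$$\mathbb E\|x_{t+1}\|_Q^2=\sum_{k=0}^{t-1}c_k\,\mathbb E\prod_{r=t-k+1}^{t}(1-b\gamma_r).\tag{2}$$
If packets arrive independently with probability $y$, the steady-state cost is therefore
$$J(y)=\sum_{k\ge0}c_k(1-by)^k\in[0,\infty].$$
For $s\ge1$ let $J_s(y)=sJ(y/s)$, which is nondecreasing in $s$.

An *allocation rule* $\pi$ is a possibly randomized map from channel states to actions. Under $\mathcal H$ it has success probabilities $y^i=\mathbb E\,q^i(h,\pi(h))$ and power $P=\mathbb E\,p(\pi(h))$. Define
$$\mathrm{OPT}_s(\mathcal H)=\inf_\pi\Big\{\sum_iJ_s^i(y^i)+\lambda P\Big\}.$$
For $s=1$ this is the frozen problem of [1], with the power priced.

### B. The cost of not knowing the channel

A policy *attains the factor $s$* if
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(C_t-\mathrm{OPT}_s(\mathcal H_t)\big)\le0\tag{3}$$
for every sequence along which $\mathrm{OPT}_s(\mathcal H_t)$ is bounded. Let $s^*(N,d)$ be the infimum of the $s\ge1$ that can be attained in every system with plant orders at most $d$.

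**Remark 1.** A designer who knows each $\mathcal H_t$ attains $s=1$. To see this, use a near-optimal rule in each slot and apply $\prod_r(1-by_r)\le\frac1k\sum_r(1-by_r)^k$ to each product of $k\ge1$ factors in (2). Hence $s^*-1$ is due entirely to not knowing the distributions. As in [1], the benchmark ranges over rules that depend on the channel state only.

## III. Sampled Formulation

In slot $t$, insert $h_t$ among the other samples at a uniformly random position $I_t$, obtaining a list $h_{t,1},\dots,h_{t,N}$. A *shuffled policy* assigns an action $a_{t,j}$ to every entry, using only the lists up to slot $t$, and executes $a_{t,I_t}$. Write
$$q^i_{t,j}=q^i(h_{t,j},a_{t,j}),\qquad \hat y^i_t=\frac1N\sum_jq^i_{t,j},\qquad \hat p_t=\frac1N\sum_jp(a_{t,j}).$$
For the window of slots $\sigma+1,\dots,\sigma+k$, put $\Pi(\sigma,k)=\prod_{r=\sigma+1}^{\sigma+k}(1-b\hat y_r)$.

**Lemma 1.** *Under a shuffled policy, $\mathbb E\,p(a_t)=\mathbb E\,\hat p_t$ and*
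$$\mathbb E\|x_{t+1}\|_Q^2=\sum_{k=0}^{t-1}c_k\,\mathbb E\,\Pi(t-k,k).$$

*Proof.* The list has law $\mathcal H_t^{N}$ whatever the value of $I_t$. Given all the lists, the positions are thus independent and uniform, and every $a_{t,j}$ is fixed. The outcomes $\gamma_t$ are then independent over time with means $\hat y_t$, and $p(a_t)$ has mean $\hat p_t$. Now apply (2). ∎

In particular, $\sum_{t\le T}\mathbb E\|x_t\|_Q^2\le\mathbb E\,U_T$, where
$$U_T=Tc_0+\sum_{k=1}^Tc_k\sum_{\sigma=0}^{T-k}\Pi(\sigma,k).\tag{4}$$

To treat budgets later, we let the policies use a price $\lambda_t\ge0$ that is a bounded function of the lists before slot $t$. Take any distributions $\mathcal H_t$ and any rules $\pi_t$, with success probabilities $y_t^i$ and powers $P_t$. We will prove, for every $T$, bounds of the form
$$\sum_{t=1}^T\Big(\sum_i\mathbb E\|x^i_t\|^2_{Q^i}+\mathbb E\big[\lambda_t(\hat p_t-P_t)\big]\Big)\le\sum_{t=1}^T\sum_iG^i(y_t^i).\tag{5}$$
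If $\lambda_t=\lambda$ and $G^i\le J^i_s$, this gives $\sum_{t\le T}C_t\le\sum_{t\le T}\mathrm{OPT}_s(\mathcal H_t)$.

## IV. Allocation over a Non-Stationary Channel

### A. Scalar plants

Let $d=1$, $c_0^i>0$ and $|A_c^i|<1$. Put $\beta_i(y)=(A^i)^2(1-b_iy)$, so that $J^i(y)=c^i_0/(1-\beta_i(y))$ when $\beta_i(y)<1$. The scheduler keeps one number per plant,
$$X^i_1=0,\qquad X^i_{t+1}=\beta_i(\hat y_t^i)X_t^i+1,$$
and chooses $a_{t,1},\dots,a_{t,N}$ to minimize
$$\sum_i\frac{c^i_0}{2}(X^i_{t+1})^2+\lambda_t\hat p_t.\tag{6}$$
The policy has no step size and no window.

**Theorem 1.** *Policy (6) satisfies (5) with*
$$G^i(y)=J^i(\eta_iy),\qquad \eta_i=1-\frac{1-(A_c^i)^2}{2N}.$$
*In particular, $s^*(N,1)\le 2N/(2N-1)$.*

*Proof.* We may assume $\tilde\beta^i_t:=\beta_i(\eta_iy^i_t)<1$ for all $i$ and $t\le T$, since otherwise the bound is infinite. Compare the minimizer of (6) with applying $\pi_t$ independently to each list entry.

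Under this comparison choice, the coefficient $\hat\beta$ of $X_t$ is an average of $N$ independent variables in $[A_c^2,A^2]$ with mean $\beta=\beta(y_t)<1$. Each has variance at most
$$(A^2-\beta)(\beta-A_c^2)\le(A^2-\beta)\,\beta\,(1-A_c^2).$$
Since $\tilde\beta_t=\beta+(1-\eta)(A^2-\beta)$, it follows that
$$\mathbb E\hat\beta^2\le\beta^2+2\beta(1-\eta)(A^2-\beta)\le\tilde\beta_t^2 .$$
Condition on the earlier lists. Minkowski's inequality and the minimality in (6) give
$$\mathbb E\Big[\sum_i\frac{c_0^i}2(X^i_{t+1})^2+\lambda_t(\hat p_t-P_t)\Big]\le\mathbb E\sum_i\frac{c_0^i}2(\tilde\beta_t^iX_t^i+1)^2.\tag{7}$$
For $0\le\beta<1$ and every $X$ we have the identity
$$X+\frac{(\beta X+1)^2-X^2}{2}=\frac1{1-\beta}-\frac{1-\beta^2}{2}\Big(X-\frac1{1-\beta}\Big)^2 .$$
The right side of (7) is therefore at most
$$\sum_i\Big(G^i(y^i_t)+\frac{c_0^i}{2}\mathbb E(X_t^i)^2-c_0^i\,\mathbb EX_t^i\Big).$$
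By Lemma 1, $c_0^i\,\mathbb EX^i_t=\mathbb E\|x^i_t\|^2_{Q^i}$. Summing over $t$ telescopes the squares and proves (5). ∎

With no extra samples, the policy thus does at least as well as the frozen optimum of a channel that drops an additional fraction $(1-A_c^2)/2$ of the packets.

### B. Plants of any order

For matrix plants we replace the identity above by an online sequence of affine lower bounds on $J_s$.

An *$s$-certificate* for a plant is a deterministic procedure that reads numbers $q_{1,1},\dots,q_{1,N},q_{2,1},\dots$ in $[0,1]$. Before reading $q_{t,j}$ it outputs an affine function $L_{t,j}$. For every input sequence and every $T$, we require
$$L_{t,j}\le J_s\ \text{ on }[0,1],\qquad\qquad U_T\le\frac1N\sum_{t=1}^T\sum_{j=1}^NL_{t,j}(q_{t,j}).\tag{8}$$

**Algorithm 1 (shuffled max-weight).** In each slot $t$:

1. Form the shuffled list $h_{t,1},\dots,h_{t,N}$.
2. For $j=1,\dots,N$, let $-\mu^i_{t,j}$ be the slope of $L^i_{t,j}$ and choose
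$$a_{t,j}\in\arg\max_{a\in\mathcal A}\ \sum_i\mu^i_{t,j}\,q^i(h_{t,j},a)-\lambda_tp(a).$$
Pass $q^i_{t,j}$ to the certificate of plant $i$.
3. Execute $a_{t,I_t}$.

Step 2 is the usual Lagrangian allocation, with dual variables supplied by the certificates.

## V. Performance Analysis

### A. Construction of the certificates

We keep an account for each window in (4). Its balance must reach the cost of that window, and its increments must be bounded by affine minorants of the corresponding term of $J_s$.

An account stores a failure mass $F$ and a success mass $S$. For an integer $k\ge1$ let
$$v(F,S)=\frac{F^k}{(F+S)^{k-1}}.$$
Successes are counted in full, while failures are discounted by $\kappa=F/(F+2k)$. The first lemma shows that this discount removes the second-order error of an update.

**Lemma 2.** *Let $u\ge1$, $F>0$ and $S\ge0$, and define the affine function*
$$\Delta(z)=(1-z)\,v(F+u\kappa,S)+z\,v\big(F+(u-1)\kappa,S+1\big)-v(F,S).$$
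*For every $z\in[0,1]$,*
$$v\big(F+(u-z)\kappa,\,S+z\big)-v(F,S)\;\le\;\Delta(z)\;\le\; u(1-z/u)^k .$$

*Proof.* See Appendix A. ∎

The total failure mass lost to discounting is only logarithmic in the growth of $F$. A value of $u$ slightly above one makes up for it.

**Lemma 3.** *Let $n=kN$, let $\delta,\beta_0\in(0,1]$, and suppose*
$$u\ge1+\frac3N\log\Big(1+\frac1{\delta\beta_0}\Big).$$
*There is a procedure that reads $z_1,\dots,z_n\in[0,1]$, keeps balances $B_0,\dots,B_n\ge0$, and outputs an affine function $\ell_j$ before reading $z_j$, such that:*

1. *$B_0\le\delta\beta_0^k$;*
2. *$B_j-B_{j-1}\le\ell_j(z_j)$, and $\ell_j(z)\le\frac un(1-z/u)^k$ for all $z\in[0,1]$;*
3. *$B_n\ge\beta_0^{k\delta}\big(1-\frac1n\sum_jz_j\big)^k$.*

*Proof.* See Appendix B. ∎

It remains to pay for the opening balances $B_0$. We charge those of long windows to the costs of much shorter windows. The next lemma allows this with a constant that does not depend on the entries of $A$, $Q$ or $W$.

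**Lemma 4.** *Let $\rho=\max\{1,\limsup_kc_k^{1/k}\}$. For all integers $r\ge1$ and $M\ge d$,*
$$\sum_{k=Mr}^{2Mr-1}\rho^{-k}c_k\le(4M)^{2d}\sum_{j=dr}^{2dr-1}c_j .$$

*Proof.* See Appendix C. ∎

We combine the lemmas with the parameters
$$M=8dN,\qquad\delta=M^{-3},\qquad u=1+\frac{24\log M}{N},\qquad s=\Big(1+\frac1N\Big)u.\tag{9}$$
Logarithms are natural, and $s\le1+49\log(8dN)/N$.

**Proposition 1.** *With $s$ as in (9), every plant of order at most $d$ with $J_s(1)<\infty$ has an $s$-certificate.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *With $s$ as in (9), Algorithm 1 satisfies (5) with $G^i=J^i_s$. In particular, at a constant price, every sequence of channel distributions and every $T$ satisfy*
$$\sum_{t=1}^TC_t\le\sum_{t=1}^T\mathrm{OPT}_s(\mathcal H_t).$$
*Hence $s^*(N,d)\le1+49\log(8dN)/N$.*

*Proof.* If some $J^i_s(1)$ is infinite, the bound holds for any policy. Otherwise use the certificates of Proposition 1. Their coefficients are bounded for each fixed $t$.

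The action $a_{t,j}$ minimizes $\sum_iL^i_{t,j}(q^i(h_{t,j},a))+\lambda_tp(a)$. The price and the affine functions depend only on earlier list entries, so they are independent of $h_{t,j}$. Comparing with the action $\pi_t(h_{t,j})$ gives
$$\mathbb E\Big[\sum_iL^i_{t,j}(q^i_{t,j})+\lambda_t\big(p(a_{t,j})-P_t\big)\Big]\le\mathbb E\sum_iL^i_{t,j}(y^i_t)\le\sum_iJ_s^i(y_t^i).$$
Average over $j$, sum over $t$, and apply (8) and Lemma 1. ∎

### B. Power budget and stability

To impose a budget $p_{\max}\in[0,\bar p]$, set
$$Z_1=0,\qquad Z_{t+1}=\max\{Z_t+\hat p_t-p_{\max},0\},\qquad\lambda_t=Z_t/\sqrt t.$$

**Corollary 1.** *Run either policy with these prices, and let $G^i$ be as in the corresponding theorem. For any rules with $P_t\le p_{\max}$ and $\sum_iG^i(y_t^i)\le\bar G$ for all $t$,*
$$\frac1T\sum_{t\le T}\sum_i\mathbb E\|x_t^i\|^2_{Q^i}\le\frac1T\sum_{t\le T}\sum_iG^i(y^i_t)+\frac{\bar p^2}{\sqrt T},$$
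$$\frac1T\sum_{t\le T}\mathbb E\,p(a_t)\le p_{\max}+\frac{\sqrt{2(\bar G+\bar p^2)}}{T^{1/4}}.$$

*Proof.* We have $Z_{t+1}^2-Z_t^2\le2Z_t(\hat p_t-P_t)+\bar p^2$. Divide by $2\sqrt t$ and sum by parts to get
$$\sum_{t\le T}\lambda_t(\hat p_t-P_t)\ge\frac{Z_{T+1}^2}{2\sqrt T}-\bar p^2\sqrt T .$$
Substituting in (5) proves the first claim and gives $\mathbb EZ_{T+1}^2\le2(\bar G+\bar p^2)T^{3/2}$. The second claim follows from $\sum_{t\le T}(\hat p_t-p_{\max})\le Z_{T+1}$. ∎

**Remark 2.** If every $Q^i\succ0$ and the benchmark is bounded, the time-averaged second moments of all states are bounded. Policy (6) at a constant price also bounds them uniformly in time. Indeed, suppose $\tilde\beta^i_t\le\omega<1$. Then (7), together with $(\omega X+1)^2\le\omega X^2+1/(1-\omega)$, gives a contracting recursion for $\sum_ic_0^i\,\mathbb E(X_t^i)^2$.

### C. Lower bounds

The policies above ignore packet acknowledgments. The next theorem applies also to policies that use them.

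**Theorem 3.** *There is an absolute constant $c>0$ such that:*

1. *$s^*(N,d)\ge1+c/N$ for all $N$ and $d$;*
2. *$s^*(N,d)\ge1+c\log(2d)/N$ whenever $d>N^3$.*

*Both bounds hold for a single plant on a single link.*

*Proof.* See Appendix E. ∎

Together, the theorems give $s^*(N,1)-1=\Theta(1/N)$, and $s^*(N,d)-1=\Theta(\log(2d)/N)$ for $d>N^3$. With no extra samples, the best factor is $\Theta(\log 2d)$. For $1<d\le N^3$, the bounds on $s^*-1$ differ by a factor $O(\log N)$, which we have not removed.

## VI. Details of Implementation

In the model of [1], the links can serve as samples for one another.

**Corollary 2.** *Suppose that in each slot the gains $h^1_t,\dots,h^m_t$ are i.i.d., that link $i$ succeeds with probability $q(h^i_t,p^i_t)$, and that the powers $p_t^i$ are chosen separately and add. Then the cost and power bounds of Theorems 1 and 2 and Corollary 1 hold with $N=m$ and no extra samples.*

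*Proof.* Permute the $m$ gains uniformly at random. The resulting list is i.i.d. and independent of the permutation. Each link runs its single-plant policy on this list and executes the action at the position of its own gain, so (5) holds for each link.

Any joint rule induces, for each link, a randomized rule of that link's gain with the same success probability and power. Sum (5) over the links at a common price. For the budget, drive $Z_t$ by the total sampled power. ∎

For the four plants simulated in [1], Theorem 1 therefore loses at most one eighth of the success rate, however fast the distribution changes.

Policy (6) stores one number per plant, and its minimization is convex once actions may be randomized. Algorithm 1 makes $N$ max-weight decisions per slot. Its certificates are explicit, but they keep up to $8Nt(t+d)$ accounts per plant in slot $t$, so their memory grows with time. We have not optimized the constants in (9).

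## VII. Conclusion

Near-optimal allocation for wireless control does not require a slowly varying channel. On any shared channel, a number of samples per slot that is logarithmic in the plant order, and independent of the number of plants, matches the frozen optimum up to a small factor in cost and success rate. The inverse dependence on the number of samples and the logarithmic dependence on the order are both unavoidable. Three problems remain open: closing the $\log N$ gap, finding certificates with bounded memory, and treating closed-loop matrices that are not multiples of the open-loop matrix.

## Appendix A: Proof of Lemma 2

Write $\phi=F+S$ and $\beta=F/\phi$. The function $v=\phi\beta^k$ is the perspective of a convex function, so it is convex. This gives the left inequality.

The derivative of $v$ in $F$ is $\psi(\beta)=k\beta^{k-1}-(k-1)\beta^k$, which is nonnegative and nondecreasing on $[0,1]$. Let $\bar\beta=(F+u\kappa)/(\phi+u\kappa)$. The ratio of failure mass to total mass is at most $\bar\beta$ on the segment from $(F,S)$ to $(F+u\kappa,S)$. The same holds on the segment from $(F,S+1)$ to $(F+(u-1)\kappa,S+1)$. Hence
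$$\Delta(z)\le(u-z)\kappa\,\psi(\bar\beta)-z\,[v(F,S)-v(F,S+1)].$$
By Bernoulli's inequality,
$$v(F,S)-v(F,S+1)=\phi\beta^k\big[1-(1+1/\phi)^{1-k}\big]\ge\frac{(k-1)\phi}{\phi+k-1}\beta^k\ge\frac{(k-1)F}{F+k}\beta^k .$$

Put $\theta=k/(F+2k)$ and $\xi=\max\{1-1/u-\bar\beta,0\}$. Since $\bar\beta/\beta=1+u\kappa(1-\bar\beta)/F$ and $(1+x)^{-k}\ge1-kx$,
$$\beta^k\ge\bar\beta^k\big(1-\theta u(1-\bar\beta)\big)\ge\bar\beta^k(1-\theta-\theta u\xi).$$
Also $(1-\theta)F/(F+k)=\kappa$. Combining these bounds,
$$\Delta(z)\le\kappa\big[(u-z)\psi(\bar\beta)-z(k-1)\bar\beta^k\big]+\theta u\,k\bar\beta^{k-1}\xi .$$

The bracket equals $u\big[\bar\beta^k+k\bar\beta^{k-1}(1-z/u-\bar\beta)\big]$. By the tangent inequality for $x^k$, it is at most $u(1-z/u)^k$. The same inequality gives $k\bar\beta^{k-1}\xi\le(1-1/u)^k\le(1-z/u)^k$. Since $\kappa+\theta\le1$, the right inequality follows. ∎

## Appendix B: Proof of Lemma 3

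If $u\ge k+1$, take $B_j=j/n$ and $\ell_j=1/n$. This works because $u(1-z/u)^k\ge u-k\ge1$.

Otherwise $u\le2k$. Start from $F_0=\delta n\beta_0$ and $S_0=\delta n(1-\beta_0)$, and update
$$F_j=F_{j-1}+(u-z_j)\frac{F_{j-1}}{F_{j-1}+2k},\qquad S_j=S_{j-1}+z_j .$$
Let $B_j=v(F_j,S_j)/n$, and let $\ell_j=\Delta/n$ with $\Delta$ formed at $(F_{j-1},S_{j-1})$. Claim 1 is immediate, and claim 2 is Lemma 2.

For claim 3, note that $\nu_j=F_j/F_{j-1}-1$ lies in $[0,1]$, so $\log(1+\nu_j)\ge2\nu_j/3$. Thus
$$u-z_j=F_j-F_{j-1}+2k\nu_j\le F_j-F_{j-1}+3k\log(F_j/F_{j-1}).$$
Let $f=1-\frac1n\sum_jz_j$ and sum over $j$:
$$(u-1)n+nf\le F_n-F_0+3k\log(F_n/F_0).$$
If $F_n<F_0+nf$, the right side is less than $nf+3k\log(1+1/(\delta\beta_0))\le nf+(u-1)n$, a contradiction. So $F_n\ge F_0+nf$, while $S_n=S_0+n(1-f)$. Monotonicity of $v$ in $F$ and the weighted AM–GM inequality give
$$B_n\ge(1+\delta)\Big(\frac{f+\delta\beta_0}{1+\delta}\Big)^k\ge\big(f\beta_0^\delta\big)^{k/(1+\delta)}\ge f^k\beta_0^{k\delta}.\qquad∎$$

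## Appendix C: Proof of Lemma 4

Let $\Gamma_k=\rho^{-k/2}Q^{1/2}A^kW^{1/2}$, and take a minimal realization $\Gamma_k=\tilde C\tilde A^k\tilde B$. Its dimension is at most $d$. Its eigenvalues are the poles of the transfer function, so they lie in the closed unit disc by the definition of $\rho$. Hence $Y=\tilde A^r$ is annihilated by a polynomial $\prod_{l=1}^d(x-\zeta_l)$ with all $|\zeta_l|\le1$.

Newton's interpolation formula gives
$$Y^n=\sum_{l=0}^{d-1}D_l\prod_{l'=1}^{l}(Y-\zeta_{l'}I).$$
Here $D_l$ is the sum of the $\binom nl$ monomials of degree $n-l$ in $\zeta_1,\dots,\zeta_{l+1}$. So $Y^n$ is a combination of $I,Y,\dots,Y^{d-1}$ whose coefficients have absolute sum at most $\sum_{l<d}(2n)^l\le(1+2n)^{d-1}$.

Write $k\in[Mr,2Mr)$ as $k=i+r(d+n)$ with $0\le i<r$ and $M\le d+n<2M$. Then $1+2n\le4M$, so
$$\|\Gamma_k\|_F^2\le(4M)^{2d-2}\sum_{l=0}^{d-1}\|\Gamma_{i+r(d+l)}\|_F^2 .$$
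Sum over $i$ and the $M$ values of $n$, and use $\|\Gamma_j\|_F^2=\rho^{-j}c_j\le c_j$. ∎

## Appendix D: Proof of Proposition 1

Whenever $J_s(y)<\infty$, the number $\omega=1-by/s$ satisfies
$$\rho\,\omega\le1,\qquad\omega\ge1-1/s\ge1/(2N).\tag{10}$$
The first inequality follows from the root test. Taking $y=1$ shows that $\rho\le2N$.

**The accounts.** For each window $(\sigma,k)$ with $\sigma\ge0$ and $k\ge1$, run Lemma 3 with exponent $k'$ on the numbers $z_{t,j}=bq_{t,j}$ from the last $k'$ slots of the window. The parameters are:

- For a *short* window, $k<M$, take $k'=k$ and $\beta_0=1/(2N)$.
- For a *long* window, $Mr\le k<2Mr$ with $r\in\{1,2,4,\dots\}$, take $k'=k-2dr$ and define $\beta_0$ by $\beta_0^{k'}=\rho^{-2k}(4M)^{-4d}$.

In both cases $k'\ge k(1-\frac1{4N})\ge k/2$ and $1/\beta_0\le(2N)^4\cdot4M\le M^5/64$. Hence $1+1/(\delta\beta_0)\le M^8$, and $u$ satisfies the hypothesis of Lemma 3.

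Multiply the balances and affine functions of the account by
$$c_k\,\beta_0^{-k'\delta}\,\Pi(\sigma,k-k'),$$
which is known when the account opens. By claim 3 of Lemma 3 and the AM–GM inequality, its final balance is at least $c_k\Pi(\sigma,k)$. Both $M\delta\log(2N)$ and $4d\delta\log(4M)$ are at most $1/M$, so in both cases
$$\beta_0^{-k'\delta}\le e^{1/M}\rho^{2k\delta}.\tag{11}$$

**Opening balances.** The short accounts opened in one slot have total opening balance at most
$$D=e^{1/M}\delta\sum_{k=1}^{M-1}c_k(2N)^{-k}.$$
A long account opens with at most
$$\delta c_k\beta_0^{k'(1-\delta)}\Pi(\sigma,2dr)\le\delta c_k\rho^{-k}(4M)^{-2d}\,\Pi(\sigma,2dr).$$
Fix $\sigma$ and $r$, and sum over $k$. By Lemma 4, and because $\Pi(\sigma,j)$ is nonincreasing in $j$, the total is at most $\delta\sum_{j=dr}^{2dr-1}c_j\Pi(\sigma,j)$.

The ranges $[dr,2dr)$ are disjoint for different $r$. A long account that has started reading by slot $T$ has $\sigma+2dr<T$. All such accounts therefore open with at most $\delta U_T$ in total.

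**The second condition in (8).** Let $\Lambda_{t,j}$ be the sum of the scaled affine functions of the accounts that read $z_{t,j}$. The sum is finite, since such an account has $\sigma<t$ and, if it is long, $2dr<t$. All balances are nonnegative, and finished accounts cover their windows. Hence
$$U_T-Tc_0\le TD+\delta U_T+\sum_{t\le T}\sum_j\Lambda_{t,j}(z_{t,j}).$$
This is the second condition in (8) for
$$L_{t,j}(y)=\frac{c_0+D+N\Lambda_{t,j}(by)}{1-\delta}.$$

**The first condition in (8).** Fix $y$ with $J_s(y)<\infty$ and let $\omega=1-by/s$. Bernoulli's inequality gives $1-by/u\le\omega^{1+1/N}$. Since $(1+\frac1N)(1-\frac1{4N})\ge1+2\delta$, (10) implies
$$\rho^{2k\delta}(1-by/u)^{k'}\le\omega^k .$$
For each $k$, at most $k'$ accounts read a given number. Claim 2 of Lemma 3 and (11) now yield
$$N\Lambda_{t,j}(by)\le e^{1/M}u\sum_{k\ge1}c_k\omega^k .$$
By (10), also $D\le e^{1/M}\delta\sum_{k\ge1}c_k\omega^k$. Therefore
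$$L_{t,j}(y)\le e^{1/M}\frac{1+\delta}{1-\delta}\,u\,J(y/s)\le e^{2/M}u\,J(y/s)\le sJ(y/s).\qquad∎$$

## Appendix E: Proof of Theorem 3

**Reduction to one episode.** Take one plant with $\vartheta=0$, and let $\lambda=1$. Divide time into episodes of $K$ slots. Each episode has one of finitely many *types*, where a type is a sequence of $K$ distributions.

The *charge* of an episode is the sum of the power spent, $Kc_0$, and $c_k$ for every window of $k\ge1$ slots inside the episode in which no packet is delivered. Charges are bounded. By (2), the expected charge of the first $n$ episodes is at most $\sum_{t\le nK+1}C_t+O(1)$. The *benchmark* of a type is the sum of $\mathrm{OPT}_s$ over its slots.

Suppose the types have positive weights such that, for every policy on one episode, the weighted expected charge exceeds the weighted benchmark by a fixed positive amount. Draw the types independently in proportion to these weights. Earlier episodes then act only as private randomness, so the expected excess per episode is bounded below by a positive constant.

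By Fatou's lemma for bounded sequences, some fixed sequence of types violates (3). Since $\mathrm{OPT}_s$ is nondecreasing in $s$, no smaller factor is attained either. It remains to construct the types.

**Part 1.** Take a scalar plant with $Q=W=1$ and $A^2=\alpha=10^4N$. Let $K=200$ and $s=1+10^{-3}/\alpha$. There are two actions, *low* with power $0$ and *high* with power $0.15$. The channel is either clear or in outage:

- In outage, every packet is lost.
- When it is clear, high always succeeds and low fails with probability $1/(10\alpha)$.

Type 0 is always clear. Type 1 has outage probability $1/(2\alpha)$ in each slot. Both have weight one.

Use the rule low for type 0 and the rule high for type 1. Since $\alpha(1-y/s)\le\alpha(1-y)+10^{-3}$, the two benchmarks per slot sum to at most
$$1.001\Big(\frac1{0.899}+\frac1{0.499}\Big)+0.15<3.27 .$$

Now fix a policy and a slot $t\le K$. Attribute to this slot its power, one term $c_0=1$, and the windows that begin in it. Let $\chi$ be the probability of the low action under type 0. The expected charge attributed under type 0 is at least $1+0.1\chi+0.15(1-\chi)$.

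Under type 1, with probability at least $1-NK/(2\alpha)=0.99$, no sample so far is an outage. Given this event, the history through the choice of $a_t$ has the same law as under type 0. Hence $\alpha\Pr(\gamma_t=0)\ge0.5+0.099\chi$, and the expected power is at least $0.99\cdot0.15(1-\chi)$.

A loss followed by outages makes a longer window fail. The windows beginning at $t$ thus contribute at least $(0.5+0.099\chi)(2-2^{t-K})$ under type 1. Adding the two types gives at least $3+0.99\cdot0.3-2^{t-K}$, whatever the value of $\chi$. The average over $t$ is at least $3.287>3.27$. Thus $s^*(N,d)\ge1+10^{-7}/N$.

**Part 2.** By Part 1, we may assume that $K=d-1\ge N^3$ exceeds a large absolute constant. Let $A$ be the shift with $Ae_l=e_{l+1}$ and $Ae_d=0$, and take $W=e_1e_1^{\mathsf T}$ and $Q=e_de_d^{\mathsf T}$. Then $c_K=1$ and every other $c_k$ is zero. Put
$$R=\lfloor\log_4K\rfloor,\qquad s=1+\frac R{16N},\qquad s'=1+\frac R{8N},\qquad\tau=\Big\lfloor\frac K{8Ns'}\Big\rfloor .$$
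Note that $0\le K-R\tau\le K/s'+R$.

For $0\le j\le R$ let $y_j=2^{-j-1}$ and $p_j=\exp(-Ky_j/s)$. The available powers are $0<p_0<\dots<p_R$. The channel states are $0,\dots,R$ and outage. In state $j$ a packet is delivered exactly when the power is at least $p_j$, and in outage it is lost.

Let $\mathcal G_{R+1}$ be certain outage. Let $\mathcal G_j$ produce state $j$ with probability $y_j$, and otherwise draw from $\mathcal G_{j+1}$. Transmitting only in state $j$ shows that $\mathrm{OPT}_s(\mathcal G_j)\le(s+1)p_j$.

The first $R\tau$ slots of an episode form $R$ phases of length $\tau$. Type $j\in\{0,\dots,R\}$ uses $\mathcal G_l$ in phase $l$ for $l\le j$, and $\mathcal G_j$ for the rest of the episode. Its weight is $1/p_j$. The weighted benchmark is at most
$$(R+1)K(s+1)\le K(R+2)^2 .$$

Fix a policy, and let $\chi_j$ be the probability under type $R$ of a delivery in phase $j$. Such a delivery needs power at least $p_j$. There are two cases.

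*Case 1: $\sum_{j=1}^R\chi_j\ge1/2$.* Type $j-1$ agrees with type $R$ before phase $j$. During that phase it uses $\mathcal G_{j-1}\ge(1-y_{j-1})\mathcal G_j$. Under type $j-1$, the policy therefore spends at least $p_j$ with probability at least
$$\chi_j(1-y_{j-1})^{N\tau}\ge\chi_je^{-4y_jN\tau}\ge\chi_je^{-Ky_j/(2s)} .$$
Since $p_j/p_{j-1}=e^{Ky_j/s}$, the weighted expected charge is at least $\frac12e^{Ky_R/(2s)}$.

*Case 2: $\sum_{j=1}^R\chi_j<1/2$.* Under type $R$, nothing is delivered during the phases with probability at least $1/2$. Independently, all remaining slots are outages with probability
$$(1-y_R)^{K-R\tau}\ge e^{-Ky_R/s'-2}.$$
Here we used $\log(1-y)\ge-y-y^2$ for $y\le1/2$, together with $Ry_R\le1$ and $Ky_R^2\le1$. When both events occur, the whole episode fails and is charged $c_K=1$. The weighted expected charge is at least $\frac12e^{Ky_R(1/s-1/s')-2}$.

Finally, $Ky_R\ge\sqrt K/2$, and both $1/(2s)$ and $1/s-1/s'$ are at least $1/(16N(1+R)^2)$. Since $N\le K^{1/3}$, the weighted expected charge in either case is at least
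$$\frac12\exp\Big(\frac{K^{1/6}}{32(1+R)^2}-2\Big).$$
This exceeds $K(R+2)^2$ for large $K$. Hence $s^*(N,d)\ge1+\lfloor\log_4(d-1)\rfloor/(16N)$. ∎
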